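# Current durations combined with completed durations: a Bernstein–von Mises theorem and its sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Current duration data say little about short waiting times, and this leaves Bayesian inference on the whole waiting time distribution sensitive to the prior. Gasbarra et al. (2015) suggested adding a sample of completed durations. We determine how large that sample must be. We consider $n$ current durations and $m=O(n)$ completed durations up to a fixed horizon. The hazard rate lies between two positive constants and need not be smooth. If $m/n^{1/3}\to\infty$, then under a class of gamma, beta and Dirichlet process priors the posterior of each survival probability, and of the restricted mean duration, is asymptotically normal and efficient at the rate $(mn)^{-1/4}$. For $m=o(n)$ this is faster than either sample allows on its own. Equal-tailed credible intervals and likelihood ratio confidence sets then have asymptotically exact coverage, uniformly over the hazard rates. The threshold is sharp. Under a gamma process prior with fixed parameters, equal-tailed credible intervals for the restricted mean undercover at high credibility levels if $m=O(n^{1/3})$, and their coverage tends to zero if $m=o(n^{1/3})$.

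## 1 Introduction

In a current duration survey, couples who are trying to conceive report how long they have been trying (Keiding et al., 2012). The answers have a non-increasing density $f$, and the duration of an attempt has survival function $S=f/f(0)$. Every survival probability therefore depends on $f(0)$, the reciprocal of the mean duration, which such data determine poorly. The nonparametric maximum likelihood estimator (NPMLE) is inconsistent at the origin. Its modifications need a tuning parameter and converge at the rate $n^{-1/3}$ (Woodroofe and Sun, 1993; Kulikov and Lopuhaä, 2006).

Gasbarra, Arjas, Vehtari, Slama and Keiding (2015) put a gamma process prior on $-\log S$, studied its consistency, and found the posterior sensitive to the hyperparameters. In their discussion they proposed adding completed durations from a retrospective survey of the same population. We ask how many completed durations are needed before the prior stops mattering and credible intervals become confidence intervals.

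For a bounded positive hazard rate on a finite horizon, the answer is $m\gg n^{1/3}$. Above this threshold, and for $m=O(n)$, Theorem 1 gives a Bernstein–von Mises theorem at the rate $(mn)^{-1/4}$. Theorem 2 shows that at and below the threshold the gamma process posterior of the mean is miscalibrated. Theorem 3 adds efficiency and a Wilks theorem above the threshold.

The closest Bayesian results concern a single sample from a decreasing density. Salomond (2014) and Jongbloed et al. (2018) obtained pointwise contraction rates $n^{-2/9}$, up to logarithms, without limit distributions. Chakraborty and Ghosal (2022) obtained coverage at interior points by projecting an unconstrained posterior. Kim and Lee (2004) proved a Bernstein–von Mises theorem for similar priors under right censoring, where the rate is parametric and the priors are conjugate. Reiss and Schmidt-Hieber (2020) found both valid and vanishing coverage for step function priors in support boundary recovery.

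Likelihoods containing both of our types of observation go back to Vardi (1982) and Soon and Woodroofe (1996); see also Gill and Keiding (2010). In related models, root-$n$ theory is available when complete observations form a positive fraction of the data (Vardi and Zhang, 1992; Huang, 1999; Asgharian and Wolfson, 2005). Here that fraction may vanish, and the parameter involves the boundary value $f(0)$. A different transition at $n^{1/3}$, in the number of inspection times for current status data, was found by Tang et al. (2012).

The proofs use the Laplace transform method of Castillo and Rousseau (2015) and the quasi-invariance of the gamma process (Tsilevich et al., 2000). The main new step is Lemma 2, a maximum principle that localizes posterior draws near any given time point. It loses no factor $\log n$, so $m/n^{1/3}$ may diverge arbitrarily slowly.

## 2 The combined design: the main concepts

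Fix a horizon $T<\infty$. Let $X$ be the minimum of $T$ and the duration of an attempt, which ends in pregnancy or in giving up. Write

$$S(t)=P(X>t)=e^{-Z(t)},\qquad \mu=E(X)=\int_0^TS(t)\,dt,\qquad f(t)=\frac{S(t)}{\mu},\qquad 0\le t<T .$$

Then $f$ is the density of a current duration, given that it is less than $T$. We identify $Z$ with a finite measure on $(0,T)$, and extend $Z$, $S$ and $f$ to $T$ by their left limits.

The data are two independent samples: $X_1,\dots,X_m$, distributed as $X$, and $Y_1,\dots,Y_n$, with density $f$. The nonparametric log-likelihood is

$$\ell(Z)=\sum_{j:X_j<T}\log\big(1-e^{-Z\{X_j\}}\big)-\sum_jZ(X_j-)-\sum_iZ(Y_i-)-n\log\mu .$$

True values carry the subscript $0$. We assume that $Z_0(dt)=\lambda(t)\,dt$, where

$$\lambda\in\mathcal H=\{\lambda\text{ measurable}:\ \lambda_-\le\lambda\le\lambda_+\}$$

for fixed $0<\lambda_-\le\lambda_+<\infty$. None of the procedures uses these bounds. Limits are taken as $n\to\infty$, and **both $m$ and $\lambda$ may depend on $n$**. The limit statements are therefore uniform over $\mathcal H$.

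Fix $0=t_0<t_1<\dots<t_d<T$ and numbers $\beta_0,\dots,\beta_d$, not all zero, with sum $\bar\beta$. The parameter of interest is

$$\vartheta=-\sum_{i=0}^d\beta_i\log f(t_i).$$

This includes $\log\mu=-\log f(0)$ and $\log S(t)=\log f(t)-\log f(0)$, as well as their linear combinations. Intervals for $\mu$ and $S(t)$ follow by exponentiation.

## 3 Priors of gamma type

For a finite measure $A$ on $(0,T)$, let $Q_A$ be the law of the gamma process with shape measure $A$ and unit rate. Put $\mathcal L_A(dZ)=e^{Z(T)}Q_A(dZ)$. Write $wZ$ for the measure with density $w$ with respect to $Z$.

**Definition 1** A prior is *of gamma type* if it has the form $\pi(Z)\mathcal L_a(dZ)$, where $a$ is a finite measure equivalent to Lebesgue measure, $\pi>0$, and

$$|\log\pi(wZ)-\log\pi(Z)|\le C\Big(\|\log w\|_\infty+\int|w-1|\,dZ\Big)\tag{1}$$

for all $Z$ and all $w$ with bounded logarithm. We require the prior to be proper, or to be the second example below.

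In the following examples $b(s)$ is bounded away from zero and infinity.

1. $\pi\propto\exp(-\int b\,dZ)$ gives the generalized gamma convolution prior of Gasbarra et al. (2015, Section 6.2), with Lévy measure $z^{-1}e^{-b(s)z}dz\,a(ds)$.
2. $\pi=Z(T)^{-a(0,T)}$ results from their improper hyperprior $db/b$ on a constant rate $b$.
3. $\pi\propto\exp(-\int b\,dZ)\prod_s Z\{s\}/(1-e^{-Z\{s\}})$, with the product over the jumps, gives the beta processes of Hjort (1990). These include Dirichlet processes whose base measure has an atom at $T$.

Let $N=\sum_{j:X_j<T}\delta_{X_j}$. The disintegration $Z(dx)Q_A(dZ)=A(dx)Q_{A+\delta_x}(dZ)$ (Lo and Weng, 1989), followed by Bayes' formula for the $Y_i$, gives the usual version of the posterior:

$$\Pi_n(dZ)\ \propto\ \pi(Z)\,e^{\ell(Z)}\prod_{j:X_j<T}Z\{X_j\}^{-1}\ \mathcal L_{a+N}(dZ).\tag{2}$$

Since $f(Y_i-)\le1/Y_i$, the posterior in the second example is proper once some $X_j<T$ and some $X_j=T$.

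## 4 Information in the two samples

Three quantities govern the problem:

$$\delta=(m/n)^{1/2},\qquad \varepsilon=(mn)^{-1/4},\qquad k=m\delta=(m^3/n)^{1/2}.$$

To see why, consider the identity $E(X\wedge s)=\mu P(Y\le s)$. Estimating the expectation and the probability from the respective samples gives an estimator of $\mu$ without smoothing bias. Its relative variance is of order $s/m+1/(ns)$. The best choice is $s\asymp\delta$, which gives variance of order $\varepsilon^2$. The number of completed durations in this window is of order $k$.

The exact information bound turns out to be

$$\sigma_n^2=\sup_\chi\frac{\big(\sum_i\beta_i\chi(t_i)-\bar\beta\int f_0\chi\big)^2}{m\int p\,\chi'^2+n\int f_0\chi^2},\qquad p=\frac{S_0}{\lambda},\tag{3}$$

where the supremum is over nonzero Lipschitz functions on $[0,T]$. To compute it, solve

$$\delta\rho_-'=f_0-\rho_-^2/p,\quad \rho_-(0)=0,\qquad\quad -\delta\rho_+'=f_0-\rho_+^2/p,\quad\rho_+(T)=0,\tag{4}$$

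and put

$$G(s,t)=\frac{\varepsilon^2}{\rho_-(t)+\rho_+(t)}\exp\Big(-\frac1\delta\Big|\int_t^s\frac{\rho_\pm}{p}\Big|\Big),\qquad \Gamma(s)=\sum_i\beta_iG(s,t_i),$$

where $\pm$ is the sign of $s-t$. Finally, define

$$W_n=\sum_{j=1}^m\Big\{\frac{\Gamma'}{\lambda}(X_j)\mathbf 1(X_j<T)-\Gamma(X_j)+\Gamma(0)\Big\}-\sum_{i=1}^n\Big\{\Gamma(Y_i)-\frac{\bar\beta}{n}\Big\}.$$

**Proposition 1** *Let $m=O(n)$ and $m^3/n\to\infty$. Then*

$$\sigma_n^2=\sum_i\beta_i\Gamma(t_i)-\bar\beta^2/n\asymp(mn)^{-1/2},$$

*and $W_n/\sigma_n\to N(0,1)$ in distribution. If also $m=o(n)$, and $\lambda$ is fixed and continuous at $0$ and at $t\in(0,T)$, then*

$$\sqrt{mn}\,\sigma_n^2\to\begin{cases}\sqrt{\lambda(0)\mu_0}&\text{for }\vartheta=\log\mu,\\[2pt] \sqrt{\lambda(0)\mu_0}+\dfrac{\sqrt{\lambda(t)\mu_0}}{2S_0(t)}&\text{for }\vartheta=\log S(t).\end{cases}$$

The effective sample size is thus the geometric mean of $m$ and $n$. When $n^{1/3}\ll m\ll n$, the rate $\varepsilon$ is faster than both $m^{-1/2}$ and $n^{-1/3}$.

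## 5 Calibration of the posterior

### 5.1 Above the threshold

Let $\Phi$ be the standard normal distribution function.

**Theorem 1** *Let $m=O(n)$ and $m^3/n\to\infty$, and let the prior be of gamma type. For every sequence $\lambda\in\mathcal H$,*

$$\sup_x\big|\Pi_n(\vartheta\le\vartheta_0+W_n+\sigma_nx)-\Phi(x)\big|\to0\quad\text{in probability}.$$

*Consequently, for each $\alpha\in(0,1)$, the posterior $\alpha$-quantile $\vartheta_{[\alpha]}$ satisfies*

$$\sup_{\lambda\in\mathcal H}\big|P_\lambda(\vartheta_0\le\vartheta_{[\alpha]})-\alpha\big|\to0 .$$

Neither the centring nor the variance depends on the prior.

### 5.2 At and below the threshold

Let $C_n(\alpha)$ be the equal-tailed credible interval for $\mu$ of level $1-\alpha$.

**Theorem 2** *Let the prior be a gamma process with shape measure $a\,ds$ and rate $b$, for constants $a,b>0$. For every sequence $\lambda\in\mathcal H$:*

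*(a) If $m^3/n$ is bounded, then $\limsup P(\mu_0\in C_n(\alpha))<1-\alpha$ for all sufficiently small $\alpha>0$.*

*(b) If $m^3/n\to0$, then $\Pi_n(\mu>\mu_0+xn^{-1/3})\to1$ in probability for every $x$. In particular, $P(\mu_0\in C_n(\alpha))\to0$ for every $\alpha\in(0,1)$.*

Applying part (a) along subsequences gives the following.

**Corollary 1** *For the prior of Theorem 2, any $\lambda\in\mathcal H$ and $m=O(n)$, the intervals $C_n(\alpha)$ have asymptotically nominal coverage at every level if and only if $m/n^{1/3}\to\infty$.*

### 5.3 Maximum likelihood and efficiency

Let $\hat Z$ be the NPMLE, or any estimator with $\ell(\hat Z)\ge\sup\ell-1/n$.

**Theorem 3** *Let $m=O(n)$ and $m^3/n\to\infty$. For every sequence $\lambda\in\mathcal H$:*

*(a) $\vartheta(\hat Z)=\vartheta_0+W_n+o_P(\sigma_n)$.*

*(b) $2\big(\sup\ell-\sup_{\vartheta(Z)=\vartheta_0}\ell\big)\to\chi^2_1$ in distribution.*

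*(c) For all estimators $\tilde\vartheta$ and all bounded, continuous, non-decreasing $g\ge0$,*

$$\liminf_n\ \sup_{\|\tilde\lambda-\lambda\|_\infty\le k^{-1/4}}E_{\tilde\lambda}\,g\big(|\tilde\vartheta-\vartheta(\tilde\lambda)|/\sigma_n\big)\ \ge\ \int g(|x|)\,\Phi(dx).$$

*Equality holds for $\vartheta(\hat Z)$, and for the posterior median under any prior of gamma type.*

## 6 Discussion

Under our assumptions, the remedy proposed by Gasbarra et al. works with a vanishing fraction of completed durations. The resulting intervals need no cut-off near the origin, no bandwidth and no estimate of $\lambda(0)$. The $\chi^2$ limit contrasts with the nonstandard likelihood ratio limits usual for monotone functions (Banerjee and Wellner, 2001).

The results have several limits. The completed durations must be an unbiased sample of attempts, including abandoned ones. The target is the duration of an attempt, as in the original design, and not the latent time to pregnancy in the absence of giving up. The results are asymptotic and concern finitely many time points, not simultaneous bands. Necessity of the threshold is proved for the restricted mean under the prior of Theorem 2.

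## 7 Appendix: proofs

Positive constants $c,C$ may change from line to line. They are uniform in $n$ and in $\lambda\in\mathcal H$, and all statements are for large $n$. In Sections 7.1–7.5 we have $\delta\le C$ and $k\to\infty$. We write $\sigma=\sigma_n$ and use the identities

$$m=n\delta^2,\qquad \varepsilon=\delta k^{-1/2},\qquad m\varepsilon=k^{1/2},\qquad n\delta\varepsilon^2=1 .$$

We also put

$$\Lambda=(\log k)^2,\qquad M_0=\varepsilon k^{1/8}=\delta k^{-3/8},\qquad D=\log(f_0/f).$$

Thus $dD=dZ-dZ_0$ and $\vartheta-\vartheta_0=\sum_i\beta_iD(t_i)$.

Let $\nu_X$ and $\nu_Y$ be the counting measures of the two samples on $[0,T]$ minus their expectations, and let $\nu=\nu_X+\nu_Y$. For an interval $K\subset[0,T)$ and $\nu_*\in\{\nu_X,\nu_Y\}$,

$$P\Big(\sup_{K'\subset K}|\nu_*(K')|>u\Big)\le C\exp\Big(-\frac{cu^2}{n|K|+u}\Big),\tag{5}$$

where the supremum is over subintervals. To see this, apply Bernstein's inequality to the number of observations in $K$, and then the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on that number. Also $\nu\{T\}=O_P(\sqrt m)$.

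### 7.1 Proof of Proposition 1

The functions $p$ and $f_0$ lie between positive constants. The right sides in (4) are at least $c$ when $\rho_\pm$ is small, and negative when it is large. Hence

$$c\min(1,s/\delta)\le\rho_-(s)\le C,\qquad c\min(1,(T-s)/\delta)\le\rho_+(s)\le C,$$

and therefore

$$G(s,t)+\delta|\partial_sG(s,t)|\le C\varepsilon^2e^{-c|s-t|/\delta}.\tag{6}$$

Differentiation using (4) shows that $q=mp\Gamma'$ has the left-continuous version

$$q(s)=n\int_0^sf_0\Gamma-\sum_{t_i<s}\beta_i,\qquad q(T)=0 .$$

In particular $\int f_0\Gamma=\bar\beta/n$, and $q$ has total variation at most $C$. By Fubini's theorem,

$$\int q\,d\chi+n\int f_0\Gamma\chi=\sum_i\beta_i\chi(t_i)\tag{7}$$

for every right-continuous $\chi$ of bounded variation. By (7) and the Cauchy–Schwarz inequality, the supremum in (3) is attained at $\chi=\Gamma-\bar\beta/n$, and

$$\sigma^2=m\int p\,\Gamma'^2+n\int f_0\Gamma^2-\bar\beta^2/n=\sum_i\beta_i\Gamma(t_i)-\bar\beta^2/n.\tag{8}$$

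Thus $\sigma\le C\varepsilon$ by (6). For the reverse bound, insert in (3) a tent function of half-width $c\delta$, with $c$ small, centred at some $t_i$ with $\beta_i\ne0$.

Each $X$-summand of $W_n$ is the integral of $\Gamma'/\lambda$ against the counting process martingale of $X_j$. It has mean zero and variance $\int p\,\Gamma'^2$. So $W_n$ has mean zero and variance $\sigma^2$. All summands are $O(\varepsilon k^{-1/2})$ by (6), and Lindeberg's theorem applies.

Finally, let $\delta\to0$ and let $\lambda$ be continuous at $t$. Comparison of (4) with equations with constant coefficients gives $\rho_\pm(t)\to\sqrt{p(t)f_0(t)}=S_0(t)/\sqrt{\lambda(t)\mu_0}$, except that $\rho_-(0)=0$. Both $G(0,t)$ and $1/n$ are $o(\varepsilon^2)$ for $t>0$. The stated limits follow from (8). □

### 7.2 Multiplicative moves

A *move* is a map $Z\mapsto wZ$ built from a bounded function $\psi$ that does not depend on $Z$.

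- A *free* move on an interval $K$ has $w=e^\psi$ on $K$.
- A *pinned* move on $K$ has $w=e^\psi Z(K)/\int_Ke^\psi dZ$ on $K$, and so preserves $Z(K)$. It is the identity if $Z(K)=0$.

In both cases $w=1$ elsewhere, and $w(T)=1$ by convention. Moves on disjoint intervals may be combined. Replacing $\psi$ by $-\psi$ inverts a move.

For any right-continuous $\xi$ with $d\xi=(w-1)\,dZ$, put

$$\begin{aligned}\Delta(Z,w)={}&\int\log w\,d\nu_X-\int\xi(s-)\,\nu(ds)\\&+m\int S_0\big\{\log w\,dZ_0-(w-1)\,dZ\big\}\\&-n\int f_0\xi-n\log\int fe^{-\xi}.\end{aligned}\tag{9}$$

This does not depend on the additive constant in $\xi$. For $Z=Z_0$ it is exactly the log-likelihood ratio of the hazard $w\lambda$ against $\lambda$. Since $z\mapsto\log\{(1-e^{-z})/z\}$ is $1$-Lipschitz,

$$|\ell(wZ)-\ell(Z)-\Delta(Z,w)|\le\int|w-1|\,dZ\tag{10}$$

whenever $\ell(Z)$ is finite. The move changes $D$ by $\xi+\log\int fe^{-\xi}$, which is at most $\int|w-1|\,dZ$ in absolute value.

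**Lemma 1** *For a prior of gamma type, every move and every measurable $\phi\ge0$,*

$$\int\phi(wZ)\,e^{\Delta(Z,w)+R(Z)}\,\Pi_n(dZ)=\int\phi\,d\Pi_n,\qquad |R(Z)|\le C\Big(\|\log w\|_\infty+\int|w-1|\,dZ\Big).$$

*Proof* We first show that

$$\int\phi(wZ)\exp\Big(\int\log w\,dA\Big)\mathcal L_A(dZ)=\int\phi\,d\mathcal L_A.\tag{11}$$

For free moves this follows from the Laplace transform $\int\exp(-\int g\,dZ)\,d\mathcal L_A=\exp(-\int\log g\,dA)$, as in Tsilevich et al. (2000).

For pinned moves, note that $\mathcal L_A$ is a product measure in three coordinates: the restriction of $Z$ to $K^c$, the mass $z=Z(K)$, and the shape $\bar Z=Z|_K/z$. The factor for $z$ is proportional to $z^{A(K)-1}dz$. Apply the free case to $\mathbf 1(z\le1)$ times a function of $\bar Z$. Integrating out $z$ produces the factor $(\int e^\psi d\bar Z)^{-A(K)}$, which gives (11) for the pinned move.

Now apply (11) to (2) with $A=a+N$. The factor $\exp\int\log w\,dN$ cancels the change in $\prod Z\{X_j\}^{-1}$. The bound on $R$ follows from (1) and (10). □

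### 7.3 Localization

The next lemma says that a large error near $t$ can always be reduced, with a large gain in likelihood, by a move from a small fixed family.

**Lemma 2** *Fix $t\in[0,T]$. There is a countable family of moves $w_\iota$, not depending on the data, and there are numbers $x_\iota$ with $\sum_\iota e^{-x_\iota/2}\to0$, for which the following holds with probability tending to one. For every $Z$ with $\sup_{|s-t|\le\delta\Lambda}|D(s)|>M_0$, there is an $\iota$ such that*

$$\Delta(Z,w_\iota)\ge x_\iota,\qquad\|\log w_\iota\|_\infty\le1,\qquad\int|w_\iota-1|\,dZ\le Ck^{-1/8}\varepsilon\,x_\iota .$$

*Proof* Let $\eta>0$ be a small constant. Until it is fixed at the end of the proof, $c$ and $C$ do not depend on it.

*Step 1: scales and grids.* With $C_0=\max(8/\lambda_-,2T)$, put

$$M_j=(1+\eta^2)^jM_0,\qquad L_j=\max(\delta,C_0M_j),\qquad\gamma_j=M_j/L_j,\qquad y_j=mM_j\gamma_j .$$

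The sequence $\gamma_j$ is non-decreasing and lies in $[k^{-3/8},1/C_0]$. Hence $y_j\ge k^{1/4}(1+\eta^2)^j$.

Let $B_j$ consist of the points of $[0,T]$ within $\delta\Lambda+2(L_1+\dots+L_j)$ of $t$. Divide $[0,T]$ into equal cells of length $h_j\asymp(L_j\wedge T)e^{-y_j/\Lambda}$. The cells meeting $B_j$ have at most $C(\Lambda+j)e^{y_j/\Lambda}\le e^{2y_j/\Lambda}$ endpoints, which we call grid points.

Drop the index $j$ and write $\bar M=M\wedge1$. We have $\gamma^{-1}\le y^{3/2}$, $L/\delta\le Cy$, $M\le C(1+y/m)$ and $y/\Lambda\ge\sqrt y$. Also $\Lambda=o(m)$. Therefore, uniformly in $j$,

$$h=o(M),\qquad nh\bar Me^{2M}=o(m\gamma).\tag{12}$$

*Step 2: the data event.* With probability tending to one, for all $j$,

$$|\nu_X(K\setminus\{T\})|\le\eta^2mM\quad\text{for all grid intervals }K\subset B_j\text{ with }|K|\le L,\tag{13}$$

$$|\nu(K)|\le\eta^2(n\bar M|K|+m\gamma)\quad\text{for all intervals }K\subset B_j.\tag{14}$$

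Indeed, Bernstein's inequality bounds each failure probability in (13) by $2e^{-c\eta^4y}$.

For (14) with $M\le1$, apply (5) to each grid interval $K$ with $u=\eta^2(nM|K|+m\gamma)/8$. The failure probability is at most $Ce^{-c\eta^4y}$. Any interval lies in a grid interval that is longer by at most $2h$, which is negligible by (12). The atom at $T$ is negligible because $m\gamma\ge cm^{5/8}$. The sum of all these probabilities, over grid intervals and over $j$, tends to zero.

For $M>1$, (14) follows from the last level with $M_j\le1$, at which $B_j=[0,T]$.

*Step 3: choice of the move.* Suppose that $\sup_{B_0}|D|>M_0$. Since $D$ is bounded, there is a $j\ge1$ with

$$\sup_{B_{j-1}}|D|>M_{j-1},\qquad\sup_{B_j}|D|\le M_j=M.$$

Because $Z$ is non-decreasing, on each cell $[u',u'']$ we have

$$D(u')-\lambda_+h\le D(u)\le D(u'')+\lambda_+h.\tag{15}$$

So there are a grid point $s$ within $h$ of $B_{j-1}$ and a sign $\varsigma$ such that $\varsigma D(s)\ge(1-2\eta^2)M$. Put

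$$g(u)=\varsigma\{D(s)-D(u)\}.$$

Then $g\ge-2\eta^2M$ on $B_j$.

Walk along the grid from $s$ in each direction. Stop at the first point $u$ where $g(u)\ge\eta M$ or $|u-s|>L-h$. Call a side *open* if the end of $[0,T]$ is reached without either condition holding. Let $I=(l,s]$ and $J=(s,r]$ be the intervals traversed. They lie in $B_j$ and have length at most $L$. Let $\mathcal K\subset\{I,J\}$ be the set of sides that are not open.

By (15), $\varsigma D\ge3M/4$ on $[l,r]$, except possibly in the last cell of a side in $\mathcal K$. Since $\int f=\int f_0$, the set $\mathcal K$ is not empty. With $\theta=\eta^2\gamma$, choose

- the pinned move on $(l,r]$ with $\psi=\varsigma\theta\mathbf 1_J$, if $\mathcal K=\{I,J\}$;
- the free move on $J$ with $\psi=\varsigma\theta$, if $\mathcal K=\{J\}$;
- the free move on $I$ with $\psi=-\varsigma\theta$, if $\mathcal K=\{I\}$.

In the first case $Z(l,r]>0$. Indeed, the stopping rule gives $Z(I)=Z_0(I)+g(l)>0$ if $\varsigma=1$, and $Z(J)=Z_0(J)+g(r)>0$ if $\varsigma=-1$.

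On each $K\in\mathcal K$, $|w-1|$ is a constant $\theta_K$, and $\theta/2\le\sum_K\theta_K\le2\theta$. Also $Z(K)\le\lambda_+L+2M\le CL$.

Choose $\xi$ to vanish at the outer end of each side in $\mathcal K$. Then $\xi=0$ off $[l,r]$, $\varsigma\xi\le0$, and $|\xi|$ is unimodal. Its maximum is $\zeta=\theta_KZ(K)$ for each $K\in\mathcal K$. Thus

$$\zeta\le C\eta^2M\le M/4,\qquad m\gamma\zeta\le C\theta_KmM,\qquad\int|\xi|\ge\sum_{K\in\mathcal K}\theta_K\int_K|u-s|\,Z(du).\tag{16}$$

*Step 4: the gain.* Since $\log x\le x-1$, the last line of (9) is at least

$$n\int\{f(1-e^{-\xi})-f_0\xi\}=n\int f_0\,\xi\,(e^{-D^*}-1),$$

where $D^*$ lies between $D$ and $D+\xi$. On $[l,r]$ we have $|D^*|\le2M$, and $\varsigma D^*\ge M/2$ outside at most two cells. By (12), the expression is at least $cn\bar M\int|\xi|-o(m\gamma\zeta)$.

The level sets of $|\xi|$ are intervals, so (14) gives

$$\Big|\int\xi(u-)\,\nu(du)\Big|\le\eta^2\Big(n\bar M\int|\xi|+m\gamma\zeta\Big).$$

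By (13), $|\int\log w\,d\nu_X|\le2\eta^2mM\sum_K\theta_K$.

The second line of (9) equals

$$-m\int S_0(w-1)\,dD-m\int S_0(w-1-\log w)\,dZ_0 .$$

The last term has size at most $CmL\sum_K\theta_K^2\le C\eta^2mM\sum_K\theta_K$. Integration by parts writes the first term as $m\sum_K\theta_KE_K$, where

$$E_I=S_0(l)g(l)-\int_Ig\,S_0\lambda,\qquad E_J=S_0(r)g(r)+\int_Jg\,S_0\lambda .$$

Combining these bounds with (16) gives

$$\Delta(Z,w)\ge\sum_{K\in\mathcal K}\theta_K\Big\{mE_K+cn\bar M\int_K|u-s|\,Z(du)-C\eta^2mM\Big\}.\tag{17}$$

Let $g_K$ be the value of $g$ at the outer end of $K$. By (15), $-2\eta^2M\le g\le\max(g_K,\eta M)+\lambda_+h$ on $K$. There are two cases.

If $g_K\ge\eta M$, then $E_I\ge S_0(s)g_I-\lambda_+h$ for $K=I$, and $E_J\ge S_0(r)g_J-2\eta^2M$ for $K=J$. In either event $E_K\ge c\eta M$.

If $g_K<\eta M$, then $E_K\ge-C\eta M$ and $|K|>L-h$. The latter forces $L<2T$, so $M<1$. The outer half of $K$ has $Z$-mass at least $\lambda_-|K|/2-2M\ge\lambda_-L/8$. Hence

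$$n\bar M\int_K|u-s|\,Z(du)\ge cnML^2\ge cmM .$$

For small $\eta$, every brace in (17) is therefore at least $c\eta mM$. So $\Delta(Z,w)\ge c\eta\theta mM=c\eta^3y_j$. Fix such an $\eta$, and take this lower bound as $x_\iota$.

A move at level $j$ is specified by three grid points, a sign and a type. Hence

$$\sum_\iota e^{-x_\iota/2}\le C\sum_j\exp(6y_j/\Lambda-cy_j)\to0.$$

Finally, $\int|w-1|\,dZ\le C\theta L\le Cx_\iota/(m\gamma)\le Ck^{-1/8}\varepsilon x_\iota$. □

### 7.4 A local expansion

Let $B=[0,T]\cap\bigcup_i[t_i-\delta\Lambda,t_i+\delta\Lambda]$, and put

$$\mathcal Z_r=\{Z:\sup_B|D|\le rM_0\}\quad(r=1,2),\qquad U(Z)=\frac{\vartheta(Z)-\vartheta_0-W_n}{\sigma}.$$

For $\theta\in\mathbb R$, let $\xi_0=\theta\Gamma/\sigma$ and $\psi=\xi_0'/\lambda=\theta q/(m\sigma S_0)$. Let $\mathcal T_\theta Z=wZ$ be the move with this $\psi$ that is pinned on each component of $B$ contained in $(0,T)$, and free on the other components. Its inverse is $\mathcal T_{-\theta}$.

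**Lemma 3** *Uniformly in $Z\in\mathcal Z_2$ and in $\theta$ in bounded sets,*

$$\Delta(Z,w)=-\theta U(Z)-\theta^2/2+o_P(1),\qquad U(\mathcal T_\theta Z)=U(Z)+\theta+o(1).$$

*Moreover, $\|\log w\|_\infty=O(k^{-1/2})$, $\int|w-1|\,dZ=O(\varepsilon\Lambda)$, and $\mathcal T_\theta\mathcal Z_1\subset\mathcal Z_2$.*

*Proof* Write $O^*$ for a bound that holds up to a power of $\Lambda$. By Section 7.1, $\xi_0=O(\varepsilon)$, and $\psi$ has supremum and total variation $O(k^{-1/2})$. Integration by parts gives, for every subinterval $K$ of $B$,

$$\int_K\psi\,dD=O(k^{-1/2}M_0)=O(\delta k^{-7/8}).$$

Each component of $B$ has length and $Z$-mass between $c\delta$ and $C\delta\Lambda$. On a pinned component, $\int\psi\,dZ_0$ is the increment of $\xi_0$, which is $O(\varepsilon e^{-c\Lambda})$ by (6). Hence on every component

$$\log w=\psi-\kappa,\qquad\kappa=O(k^{-7/8}),$$

where $\kappa$ is constant, and is zero on free components. This gives the two stated bounds on $w$. The inclusion follows because $\varepsilon\Lambda=o(M_0)$.

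Pinning allows us to take $\xi=0$ off $B$. If $B=[0,T]$, take $\xi(0)=\xi_0(0)$. On $B$ we have $d(\xi-\xi_0)=\psi\,dD+(w-1-\psi)\,dZ$. Therefore

$$\sup_B|\xi-\xi_0|=O^*(\varepsilon k^{-3/8}),\tag{18}$$

and $\xi-\xi_0$ has total variation $O^*(\varepsilon)$ on $B$. We now treat the three lines of (9).

*First line.* Divide $B\setminus\{T\}$ into $O^*(k^{1/8})$ cells of length at most $\delta k^{-1/8}$. By (5), with probability tending to one, $|\nu(K)|\le\Lambda k^{-1/16}/\varepsilon$ for every subinterval $K$ of a cell. Integrating by parts on each cell gives

$$\int_{B\setminus\{T\}}(\xi-\xi_0)(s-)\,\nu(ds)=O^*\big(k^{-1/16}(k^{1/8}k^{-3/8}+1)\big)=o(1).$$

The atom at $T$ contributes $o_P(1)$ by (18), since $\sqrt m\,\varepsilon\le C$. The constants $\kappa$ contribute $O_P(k^{-7/8}\sqrt{k\Lambda})$. By (6), the integrals of $\psi$ and $\xi_0$ over $B^c$ have variance $O(e^{-c\Lambda})$. So the first line equals $\theta W_n/\sigma+o_P(1)$.

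*Second line.* Write it as

$$-m\int S_0\log w\,dD-m\int S_0(w-1-\log w)\,dZ.$$

Replacing $\log w$ by $\psi$ in the first integral costs $O(mk^{-7/8}M_0)=O(k^{-1/4})$. On $B$ we have $w-1-\log w=\psi^2/2+O(k^{-11/8})$. Also $mZ(B)=O^*(k)$ and $m\int_BS_0\psi^2dD=O(k^{-3/8})$. Using (6) off $B$, the second line equals

$$-\frac\theta\sigma\int_Bq\,dD-\frac{\theta^2}{2\sigma^2}\,m\int p\,\Gamma'^2+o(1).$$

*Third line.* Put $y=\int f(e^{-\xi}-1)$. By (6) and (18), and since $\delta\varepsilon=\sqrt{\delta/n}$,

$$y=-\int f_0\xi_0+O^*(\delta\varepsilon k^{-3/8})=-\frac{\theta\bar\beta}{n\sigma}+o(n^{-1/2})=O(n^{-1/2}).\tag{19}$$

The third line is

$$n\int(f-f_0)\xi-n\int f(e^{-\xi}-1+\xi)+n\{y-\log(1+y)\}.$$

On $B$ we have $f-f_0=-f_0D+O(M_0^2)$. Hence the first two terms equal

$$-n\int_Bf_0\xi_0D-\frac n2\int f_0\xi_0^2+O^*(k^{-1/4}).$$

By (19), the last term is $\theta^2\bar\beta^2/(2n\sigma^2)+o(1)$.

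By (8), the quadratic terms add up to $-\theta^2/2$. For the terms linear in $D$, apply (7) to the right-continuous version of $D\mathbf 1_B$. They add up to $-\theta(\vartheta-\vartheta_0)/\sigma$, apart from boundary terms of size $O(k^{1/8}e^{-c\Lambda})$. This proves the expansion of $\Delta$.

Finally, the move changes $\vartheta$ by $\sum_i\beta_i\xi(t_i)+\bar\beta\log(1+y)$. By (8), (18) and (19), this is $\theta\sigma+o(\varepsilon)$. □

### 7.5 Proofs of Theorems 1 and 3

*Proof of Theorem 1* Apply Lemma 2 at each $t_i$. With probability tending to one, every $Z\notin\mathcal Z_1$ satisfies $\Delta(Z,w_\iota)+R(Z)\ge x_\iota/2$ for some $\iota$. Lemma 1 with $\phi=1$ and Markov's inequality then give

$$\Pi_n(\mathcal Z_1^c)\le\sum_\iota e^{-x_\iota/2}\to0.$$

Next apply Lemma 1 to $\mathcal T_\theta$, with $\phi$ the indicator of $\mathcal T_\theta\mathcal Z_2$. This set contains $\mathcal Z_1$, because $\mathcal T_{-\theta}\mathcal Z_1\subset\mathcal Z_2$. By Lemma 3,

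$$\int_{\mathcal Z_2}e^{-\theta U}\,d\Pi_n\to e^{\theta^2/2}\quad\text{in probability, for every }\theta .$$

Every subsequence has a further subsequence along which this holds almost surely for all rational $\theta$. Along it, the posterior law of $U$ converges weakly to $N(0,1)$, and so its distribution function converges uniformly. This proves the first assertion.

It follows that $\vartheta_{[\alpha]}=\vartheta_0+W_n+\sigma\Phi^{-1}(\alpha)+o_P(\sigma)$. Proposition 1 now gives the coverage along every sequence in $\mathcal H$, and hence uniformly. □

*Proof of Theorem 3* The comparison of likelihoods along a least favourable path follows the idea of Murphy and van der Vaart (1997).

For $u$ in a bounded set, let $Z^u$ maximize $\ell+uU$ to within $1/n$, with $Z^0=\hat Z$. The supremum is finite with probability tending to one. Indeed,

$$\ell(Z)\le-\#\{j:X_j=T\}\,Z(T)-\sum_i\log Y_i,\qquad|\vartheta(Z)|\le C(1+Z(T)),$$

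and $m\sigma\to\infty$.

If $Z^u\notin\mathcal Z_1$, then by (10) a move from Lemma 2 raises $\ell$ by at least $x_\iota(1-o(1))$. It changes $U$ by only $O(k^{-1/8}x_\iota)$. This contradicts the choice of $Z^u$, so $Z^u\in\mathcal Z_1$.

Comparing $Z^u$ with $\mathcal T_\theta Z^u$ gives $\theta\{u-U(Z^u)\}-\theta^2/2\le o_P(1)$, uniformly in $|\theta|\le1$ and in $u$. Hence

$$U(Z^u)=u+o_P(1)\tag{20}$$

uniformly in $u$. The case $u=0$ is part (a).

Let $\ell^*(u)=\sup\{\ell(Z):U(Z)=u\}$. By continuity, $U(\mathcal T_\theta\hat Z)=u$ for some $\theta=u+o_P(1)$. Therefore

$$\ell^*(u)\ge\ell(\hat Z)-u^2/2+o_P(1).$$

Conversely, (20) and the definition of $Z^u$ give $\ell^*(u)\le\ell(Z^u)+o_P(1)$. By Lemma 3,

$$\ell(\hat Z)+1/n\ge\ell(\mathcal T_{-u}Z^u)=\ell(Z^u)+u^2/2+o_P(1).$$

So $2\{\sup\ell-\ell^*(u)\}=u^2+o_P(1)$, uniformly on bounded sets. Taking $u=-W_n/\sigma$ proves (b).

For (c), apply Lemma 3 at $Z=Z_0$. The hazard of $\mathcal T_\theta Z_0$ is within $O(k^{-1/2})$ of $\lambda$. Its log-likelihood ratio is $\theta W_n/\sigma-\theta^2/2+o_P(1)$, and its parameter value is $\vartheta_0+\theta\sigma+o(\sigma)$. In such a locally asymptotically normal family, the Hájek–Le Cam theorem bounds the asymptotic maximum risk below by $\int g(|x|)\Phi(dx)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5).

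By (3), $\sigma_n(\tilde\lambda)/\sigma_n(\lambda)\to1$ whenever $\|\tilde\lambda-\lambda\|_\infty\to0$. Equality therefore follows from (a) and Theorem 1, applied in a slightly larger class $\mathcal H$. □

### 7.6 Proof of Theorem 2

The idea is that, when no completed duration falls near the origin, the posterior density is flat there and lies below $f_0(0)$.

In this section $m\le Cn^{1/3}$. We let $K$ be a large constant, on which $c$ and $C$ do not depend, and put

$$h=Kn^{-1/3},\qquad M=n^{-1/3}(\log n)^{2/5},\qquad n'=nf_0(0),\qquad A=a\,ds+N,\qquad\bar v=v\wedge1 .$$

Introduce an auxiliary variable $\omega(0)\in\mathbb R$ and the path $\omega=\omega(0)+Z$. Give them the law proportional to $e^{\mathcal Y(\omega)+\mathcal X(Z)}\,d\omega(0)\,\mathcal L_A(dZ)$, where

$$\mathcal Y(\omega)=-\sum_i\omega(Y_i-)-n'\int_0^Te^{-\omega},$$

$$\mathcal X(Z)=-bZ(T)-\sum_jZ(X_j-)+\sum_{X_j<T}\log\frac{1-e^{-Z\{X_j\}}}{Z\{X_j\}}.$$

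The marginal law of $Z$ is (2), so we keep the symbol $\Pi_n$. The variable $n'\int e^{-\omega}$ has the Gamma$(n,1)$ distribution. Hence, with posterior probability tending to one,

$$|\log(\mu/\mu_0)-\omega(0)|\le n^{-2/5},\qquad he^{-\omega(h)}\le2\mu_0.\tag{21}$$

The functional $\mathcal X$ decreases when mass is added to $Z$, by at most $C(m+1)$ per unit mass.

Let $\Omega_K$ be the event that no $X_j$ lies in $[0,h]$ and that, for $h\le s\le T$,

$$N(0,s]\le ns^3/K,\qquad cns^2\le n's-n\mathbb F_n(s)\le Cns^2.\tag{22}$$

Here $\mathbb F_n$ is the empirical distribution function of the $Y_i$. Note that $f_0(0)s-\int_0^sf_0\asymp s^2$. On the intervals $[0,2^jh]$, apply (5) to $\nu_Y$, and apply Markov's inequality to $N$ conditionally on $N(0,h]=0$. This gives

$$P(\Omega_K)\ge(1-C/K)\,e^{-\lambda_+mh}.\tag{23}$$

We work on $\Omega_K$.

*Step 1: the path is flat on $[0,h]$ if $\omega(h)\le M$.* Put

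$$\mathcal Y_h(\omega)=-\sum_{Y_i\le h}\omega(Y_i-)-n'\int_0^h(e^{-\omega}-1).$$

Let $Q^*$ be the law of the gamma process on $(0,h]$ with shape $a\,ds$ and rate $b+m$. Given $\omega$ on $[h,T]$, with $\omega(h)=v$, the restriction of $Z$ to $(0,h]$ has law proportional to $e^{g(v,Z)}Q^*(dZ)$, where

$$g(v,Z)=\mathcal Y_h\big(v-Z(\cdot,h]\big)-\mathcal Y_h(v)=\sum_{Y_i\le h}Z[Y_i,h]-n'e^{-v}\int_0^h\big(e^{Z(s,h]}-1\big)ds .$$

This is increasing in $v$. Put

$$\mathcal R(v)=\int e^{g}\,dQ^*,\qquad\mathcal R_1(v)=\int_{Z(h)>1/n}e^{g}\,dQ^*.$$

The gamma density gives $Q^*(Z(h)>1/n)\le Ch\log n$. If $he^{-v}\le2\mu_0$ and $Z(h)\le1/n$, then $g\ge-4$. Thus $\mathcal R(v)\ge c$ for such $v$.

Let $v\ge M$. For a deterministic path $\omega\le v$, the inequality $1+x\le e^x$ gives

$$E\,e^{\mathcal Y_h(\omega)}\le\exp\Big(n\int_0^h(f_0(0)-f_0)(1-e^{-\omega})\Big)\le e^{Cnh^2\bar v}.$$

On $\Omega_K$ we also have $-\mathcal Y_h(v)\le n'h(v-1+e^{-v})\le Cnhv\bar v$. By Fubini's theorem, and since $nhM^2=K(\log n)^{4/5}$,

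$$E[\mathcal R(v);\Omega_K]\le e^{Cnhv\bar v},\qquad E[\mathcal R_1(M);\Omega_K]\le n^{-1/3+o(1)}.$$

Apply Markov's inequality at $v=2^jM$, $j\ge0$, and use monotonicity in $v$. After removing from $\Omega_K$ an event of vanishing probability, we have

$$\mathcal R_1(M)\le n^{-1/4},\qquad\mathcal R(v)\le e^{Cnhv\bar v}\quad\text{for all }v\ge M.\tag{24}$$

Together with (21), this gives $\Pi_n(Z(h)>1/n,\ \omega(h)\le M)\to0$.

*Step 2: $\Pi_n(\omega(h)>M)\to0$.* Let $J=(\eta M,2\eta M]$ for a small constant $\eta$. Condition on $\omega$ on $[2\eta M,T]$, on the restriction of $Z$ to $(h,\eta M]$, and on the shape $\bar Z=Z|_J/Z(J)$. Then $v=\omega(h)=v^*-Z(J)$ for a fixed $v^*$. The density of $v$ is proportional to

$$(v^*-v)^{A(J)-1}e^{\varphi(v)}\mathcal R(v),\qquad v<v^*,$$

where $\varphi(v)$ is the value of $\mathcal Y+\mathcal X$ at the corresponding path that is constant on $[0,h]$. That path is at least $v$ everywhere. For $v\ge M/2$ and small $\eta$, (22) therefore gives

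$$\varphi'(v)\le\int_J\{n'se^{-v}-n\mathbb F_n(s)\}\,\bar Z(ds)+C(m+1)\le-cnM\bar v .$$

Let $v'\in[M/2,3M/4]$ and $M<v<v^*$. Since $h=o(M)$, this bound and (24) yield

$$e^{\varphi(v)}\mathcal R(v)\le Ce^{-cnM^2v}\,e^{\varphi(v')}\mathcal R(v').$$

Treating $A(J)\ge1$ and $A(J)<1$ separately, we also have

$$\Big(\frac{v^*-v}{v^*-v'}\Big)^{A(J)-1}\le(1+v)\big\{1+(v^*-v)^{A(J)-1}\mathbf 1(v^*-v<1)\big\}.$$

Integrate over $v$ and average over $v'$. Since $A(J)\ge cM$, the conditional probability of $\{v>M\}$ is at most $CM^{-2}e^{-cnM^3}$. This tends to zero because $nM^3=(\log n)^{6/5}$.

Steps 1 and 2 together show that $\Pi_n(Z(h)>1/n)\to0$.

*Step 3: the level of the flat part.* Let $\eta$ again be a small constant, independent of $K$. Set $\omega=\infty$ on $[T,\infty)$, and put $h_j=2^jh$ and $v_j=2\eta h_j$. The event $\{Z(h)\le1/n,\ \omega(h)\le\eta h\}$ is covered by the events

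$$E_j=\{Z(h)\le1/n,\ \ \omega(h_j)\le v_j/2,\ \ \omega(2h_j)>v_j\},\qquad h_j<T .$$

Write $\tau(v)=\inf\{s:\omega(s)>v\}$, and on $E_j$ let $\tau=\tau(v_j)\le2h_j$. Consider the map that replaces $\omega$ by $(\omega+v_j)/2$ on $[0,\tau)$.

We first find its effect on the reference measure $d\omega(0)\mathcal L_A(dZ)$. The closed range of a pure jump non-decreasing function is Lebesgue null. So for almost every path with $\tau<T$, the undershoot $y=v_j-\omega(\tau-)$ and the overshoot $y'=\omega(\tau)-v_j$ are positive. Mecke's formula for the Poisson process of jumps, together with the fixed jumps at the $X_i$, writes the reference measure as

$$\Big\{\frac{a\,d\tau}{y+y'}+N(d\tau)\Big\}\,dy\,dy'\ \mathcal L_{A|(0,\tau)}\otimes\mathcal L_{A|(\tau,T)} .$$

On $\{\tau=T\}$ it is $dy\,\mathcal L_A$. The map halves $y$ and the restriction of $Z$ to $(0,\tau)$, and fixes the other coordinates. It is injective. By (11), it multiplies the reference measure of subsets of $E_j$ by at least $2^{-1-A(0,2h_j]}$.

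The map removes mass from $Z$, so it does not decrease $\mathcal X$. It raises the path by $\frac12\int_{-\infty}^{v_j}\mathbf 1(\omega\le v)\,dv$, and on $\{\omega\le v\}$ the new path is at most $(v+v_j)/2$. Hence $\mathcal Y$ increases by at least

$$\frac12\int_{\omega(0)}^{v_j}\big\{n'e^{-(v+v_j)/2}\tau(v)-n\mathbb F_n(\tau(v))\big\}\,dv .$$

The levels $v<\omega(h)$ contribute at least $-1$, because $Z(h)\le1/n$. At all other levels $\tau(v)\ge h$, and by (22) the integrand is at least

$$cn\tau(v)^2-n'\tau(v)(v+v_j)_+/2.$$

This is nonnegative for $v\le-v_j$, and at least $-Cnv_j^2$ for $|v|\le v_j$. For $v_j/2\le v\le v_j$ we have $\tau(v)\ge h_j$, so it is at least $cnh_j^2/2$ if $\eta$ is small. The total increase is therefore at least $(c\eta-C\eta^3)nh_j^3-1$.

Fix $\eta$ so that this coefficient is positive. By (22), $A(0,2h_j]\le aT+8nh_j^3/K$. The image of $E_j$ has posterior probability at most one. For large $K$ it follows that

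$$\Pi_n(E_j)\le Ce^{-cnh_j^3}=Ce^{-c8^jK^3}.$$

*Conclusion.* By the three steps and (21), on $\Omega_K$ minus an event of vanishing probability,

$$\Pi_n\big(\log(\mu/\mu_0)\le\tfrac12\eta Kn^{-1/3}\big)\le Ce^{-cK^3}+o(1).\tag{25}$$

If $m^3/n\to0$, then $mh\to0$. Letting $K\to\infty$ in (23) and (25) proves (b).

If $m^3/n$ is bounded and $\alpha$ is small, choose $K$ so that $Ce^{-cK^3}=\alpha/4$ in (25). By (23), the lower endpoint of $C_n(\alpha)$ exceeds $\mu_0$ with probability at least $\frac12e^{-CK}-o(1)$. Since $K=O\big((\log(1/\alpha))^{1/3}\big)$, we have $\frac12e^{-CK}>\alpha$ for all sufficiently small $\alpha$. This proves (a). □
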